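# Where Is the Worst Box? Exact IoU Certification over Polytopes of Anchor Offsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal bounds on the Intersection-over-Union (IoU) of a predicted box are known when its four offsets range over independent intervals. Symbolic verifiers, however, confine the offsets to a polytope. We ask which faces of such a polytope must be inspected to certify an IoU threshold, and answer this exactly for the standard box decoders. For directly regressed boxes, the edges always suffice. For the decoder of SSD and Faster R-CNN, the edges suffice if and only if the threshold is at least $\sqrt2-1$. For the sigmoid-based YOLO decoders, three-dimensional faces are needed at every threshold. Vertices never suffice, for any continuous decoder that reaches an open set of boxes. We prove these results for boxes of every dimension $d\ge2$, where the critical threshold is $\sqrt{(d-1)^2+1}-(d-1)$. For SSD they give an exact IoU certificate from linear bounds on $n$ inputs, using $O(n^3)$ candidate points. A single call can succeed where optimal interval bounds need exponentially many branches.

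## 1 Introduction

An object detector used for driving or landing should keep localising an object when the image is slightly perturbed. Formally, the IoU between the predicted box and the ground truth should stay above a threshold $\tau$. A verifier establishes this by enclosing the offsets that the network can output, and then bounding the IoU over that enclosure.

For enclosures that are products of intervals, the second step is solved. Chiang et al. [2] and Cohen et al. [3] treat intervals of corner coordinates. The IoUCert verifier of Brückner et al. [1] treats intervals of anchor offsets by enumerating 169 candidate points. Its argument covers SSD and YOLO alike, because it only needs the decoder to be monotone in each offset.

The intervals in IoUCert are obtained from linear bounds that relate all four offsets to the same input. Those bounds describe a polytope, which can be much smaller than the product of its coordinate ranges. We therefore ask: *where on a polytope of offsets does the worst box lie, and does the answer depend on the decoder?* We make the following contributions:

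- We show that no continuous decoder reaching an open set of boxes lets the vertices certify an IoU threshold, however many network outputs it uses.
- We determine the smallest sufficient face dimension for direct regression and for all three decoders of [1], at every threshold and in every dimension (Table 1). Decoders that are interchangeable on intervals behave very differently, and SSD has a sharp transition at $\tau=\sqrt2-1$.
- We derive a finite candidate set that decides the IoU condition for SSD exactly over symbolic linear bounds, for every $\tau\ge\sqrt2-1$. This includes the customary thresholds $\tau\ge0.5$.
- We prove an exponential separation between this certificate and optimal interval bounds.

**Table 1.** Smallest dimension of the faces that certify $\mathrm{IoU}\ge\tau$ on every polytope, for $0<\tau<1$. Here $\tau_d=\sqrt{(d-1)^2+1}-(d-1)$, so $\tau_2\approx0.414$ and $\tau_3\approx0.236$.

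| Decoder | Images ($d=2$) | Dimension $d$ |
|---|---|---|
| Any continuous decoder reaching an open set | at least 1 | at least 1 |
| Direct regression | 1 | $d-1$ |
| SSD, Faster R-CNN, $\tau\ge\tau_d$ | 1 | $d-1$ |
| SSD, Faster R-CNN, $\tau<\tau_d$ | 2 | $d$ |
| YOLOv2, YOLOv3 | 3 | $2d-1$ |

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 compares them with interval bounds. Sections 6 and 7 discuss limitations and conclude. The theorems are proved in the appendices.

## 2 Related Work

Symbolic verifiers such as CROWN [14] and DeepPoly [13] bound each network output by affine functions of the input. The exact IoU bounds that we know of first reduce this information to intervals. For corner intervals, the worst box is one of 16 vertices [2,3]. For offset intervals, IoUCert [1] finds both extremes by treating the horizontal and vertical constraints separately, which is no longer possible when the offsets are coupled. Raviv et al. [10] express the IoU condition as additional network layers, whose operations must then be relaxed or branched on. Luo and Liu [8] show the benefit of coupling for keypoint detection, using a mixed-integer encoding of a polyhedral specification.

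Optima on low-dimensional faces are a classical theme in global optimisation. Hillestad and Jacobsen [5] prove an edge property for linear programs with one reverse convex constraint. Konno et al. [6] treat products of linear functions parametrically. Our slicing argument (Lemma 1) is the standard device from this area.

In contrast to the work on detection, we minimise the IoU itself over arbitrary polytopes and prove that the face dimensions we obtain are optimal. Slicing is enough for direct regression. The SSD threshold requires a curvature inequality together with a global deformation argument.

## 3 Background

### 3.1 Object Detection

Fix $d\ge2$; images correspond to $d=2$. An axis-parallel box $b$ has a centre $c\in\mathbb R^d$, side lengths $w\in\mathbb R_{>0}^d$ and volume $|b|$. Its IoU with a ground truth box $g$ is $|b\cap g|/|b\cup g|$.

A *decoder* is a continuous map $\gamma$ from a convex set $\Omega\subseteq\mathbb R^N$ of offsets to boxes. We study three families with $N=2d$. Below, $\sigma$ is the logistic sigmoid, and the constants $\bar c_j\in\mathbb R$ and $a_j,s_j,\kappa_j>0$ are arbitrary.

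- **Affine.** The pair $(c,w)$ is an invertible affine function of $o$, and $\Omega$ is the set where $w>0$. This covers the regression of corner coordinates.
- **Exponential.** Here $c_j=\bar c_j+a_jo_j$ and $w_j=s_je^{\kappa_jo_{d+j}}$, as in SSD [7] and Faster R-CNN [12].
- **Sigmoidal.** Here $c_j=\bar c_j+a_j\sigma(o_j)$. The sizes are $w_j=s_je^{o_{d+j}}$ for YOLOv2 [11], and $w_j=s_j\sigma(o_{d+j})^2$ for the YOLOv3 variant used in [1].

In the last two families $\Omega=\mathbb R^{2d}$.

### 3.2 Neural Network Verification

Let the perturbation be parameterised by $x\in[-1,1]^n$. Symbolic propagation returns affine maps $\underline o$ and $\overline o$ between which the offsets lie for every such $x$. The offsets therefore belong to the polytope

$$P=\{o:\ \underline o(x)\le o\le\overline o(x)\text{ for some }x\in[-1,1]^n\}.\tag{1}$$

Zonotopes and products of intervals are special cases. All our polytopes are non-empty, convex and compact. The *$k$-skeleton* $P^{(k)}$ is the union of the faces of $P$ of dimension at most $k$. It equals $P$ if $\dim P\le k$.

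**Definition 1.** For $\tau\in(0,1)$, the *skeleton number* $\mathrm{sk}_\gamma(\tau)$ is the least $k$ such that, for every ground truth $g$ and every polytope $P\subseteq\Omega$,

$$\min_{o\in P^{(k)}}\mathrm{IoU}(\gamma(o),g)\ge\tau\quad\Longrightarrow\quad\min_{o\in P}\mathrm{IoU}(\gamma(o),g)\ge\tau .$$

## 4 Method

### 4.1 Normalised Coordinates

Translating and rescaling each image axis preserves the IoU, so we may take $g=[-\frac12,\frac12]^d$. In these coordinates write $A=\prod_jw_j$ and $u_j=\log w_j$. The overlap along axis $j$ is

$$I_j=\max\Big\{0,\ \min\Big\{1,\ w_j,\ \tfrac{1+w_j}2-c_j,\ \tfrac{1+w_j}2+c_j\Big\}\Big\}.\tag{2}$$

We call the four expressions in the minimum the *pieces* of axis $j$, and the last two its *partial* pieces. We work with

$$\rho=\frac{\prod_jI_j}{1+A}=\frac{\mathrm{IoU}}{1+\mathrm{IoU}},\qquad q=\frac\tau{1+\tau}\in(0,\tfrac12),$$

so that $\mathrm{IoU}\ge\tau$ is equivalent to $\rho\ge q$.

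Invertible affine maps preserve skeletons. We may therefore identify the offsets with $(c,w)$ for an affine decoder and with $(c,u)$ for an exponential one.

### 4.2 Vertices Never Suffice

Take $g=[0,1]^2$. The boxes $[\frac12,1]\times[0,1]$ and $[0,2]\times[0,1]$ both have IoU $\frac12$. The midpoint of their SSD offsets decodes to $[\frac38,\frac{11}8]\times[0,1]$, whose IoU is $\frac5{11}$. One might hope to remove such dips by designing a better decoder, perhaps with more outputs. This is impossible, even for a single threshold.

**Theorem 1.** *If the image of a decoder $\gamma$ has non-empty interior, then $\mathrm{sk}_\gamma(\tau)\ge1$ for every $\tau\in(0,1)$.*

*Proof.* See Appendix A.

### 4.3 Optimal Face Dimensions

For images, edges are thus the best that any decoder can achieve. Direct regression achieves this, because its acceptable boxes of a fixed aspect ratio form a convex set.

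**Theorem 2.** *Every affine decoder has $\mathrm{sk}_\gamma(\tau)=d-1$ for all $\tau\in(0,1)$.*

*Proof.* See Appendix B.

The exponential bends this set. Our main result identifies when the bending becomes strong enough to hide a violation inside a larger face.

**Theorem 3.** *Let $\tau_d=\sqrt{(d-1)^2+1}-(d-1)$. Every exponential decoder has*

$$\mathrm{sk}_\gamma(\tau)=\begin{cases}d-1&\text{if }\tau_d\le\tau<1,\\ d&\text{if }0<\tau<\tau_d.\end{cases}$$

*In particular, edges certify the IoU of SSD on all polytopes if and only if $\tau\ge\sqrt2-1$.*

*Proof.* See Appendix C.

The upper bound has two parts. A second-order argument shows that a minimum of value at least $\tau_d$ is attained on the $(d-1)$-skeleton. This alone gives no certificate, since a much deeper minimum could lie elsewhere. We exclude that by contracting the polytope linearly towards the ground truth until such a minimum rises to exactly $\tau$.

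A sigmoid on the centre has a stronger effect: the whole boundary is needed.

**Theorem 4.** *Every sigmoidal decoder has $\mathrm{sk}_\gamma(\tau)=2d-1$ for all $\tau\in(0,1)$.*

*Proof.* See Appendix D.

All our lower bounds are witnessed by parallelotopes. They therefore already occur for the exact output sets of affine networks.

### 4.4 Robustness Verification Algorithm

Let $d=2$, let the decoder be affine or exponential, and let $P\subseteq\Omega$ be given by (1).

**Algorithm 1: IoU certification from linear bounds**

1. List segments in $P$ that cover $P^{(1)}$, as described in Appendix E.
2. On each segment, form the 16 functions $\ell_1\ell_2/(1+A)$, where $\ell_j$ is a piece of axis $j$.
3. Take as candidates the endpoints of the segment and the stationary points of those functions that are not constant on it.
4. Let $\mu$ be the least IoU of a candidate. Certify $P$ if $\mu\ge\tau$.

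**Theorem 5.** *Algorithm 1 uses $O(n^3)$ segments.*

1. *For an affine decoder there are at most 34 candidates per segment, obtained by solving quadratic equations, and $\mu$ is the minimum IoU over $P$.*
2. *For an exponential decoder there are at most 194 candidates per segment, and $\mu$ is the minimum IoU over $P$ whenever $\mu\ge\sqrt2-1$. For every $\tau\ge\sqrt2-1$, the algorithm certifies $P$ if and only if $\mathrm{IoU}\ge\tau$ throughout $P$.*

*Proof.* See Appendix E.

Algorithm 1 can replace the test on the IoU lower bound for each candidate anchor in IoUCert, with the score and class checks unchanged. In the stated range, no sound test that sees only $P$ can certify more.

The YOLO decoders are exponential decoders applied to $(\sigma(o_1),\sigma(o_2),o_3,o_4)$ and to $(\sigma(o_1),\sigma(o_2),\log\sigma(o_3),\log\sigma(o_4))$, respectively. Algorithm 1 is therefore sound for them once linear bounds are propagated through these scalar activations. By Theorem 4, checking the edges of the raw offset polytope would be unsound.

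## 5 Evaluation

Our comparison is analytical. The intervals computed from $\underline o$ and $\overline o$ contain $P$, so Algorithm 1 certifies whatever optimal interval bounds certify. The converse fails by an exponential margin.

**Proposition 1.** *For every $n$ there is an affine network on $[-1,1]^n$ with an SSD decoder that Algorithm 1 certifies at $\tau=\frac12$ in one call, whereas input splitting with any sound IoU bound based on offset intervals needs more than $2.8^n$ subproblems.*

*Proof.* Let $\Lambda=\log\frac53$ and let $\bar x$ be the mean of the inputs. In normalised coordinates, let the network output

$$c=0,\qquad u_1=-\Lambda(1+\bar x)/2,\qquad u_2=-\Lambda(1-\bar x)/2.$$

Every predicted box lies inside $g$ and has IoU $\frac35$. The linear bounds are exact, so Algorithm 1 succeeds.

Now consider an axis-parallel input cell with half-widths $\delta_1,\dots,\delta_n$ of mean $\bar\delta$. The lower ends of its intervals for $u_1$ and $u_2$ give a box with IoU $(3/5)^{1+\bar\delta}$. Certification therefore requires

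$$\bar\delta\le\frac{\log(6/5)}{\log(5/3)}<\frac1{2.8}.$$

The cell then occupies a fraction $\prod_k\delta_k\le\bar\delta^{\,n}<2.8^{-n}$ of the input cube. ∎

## 6 Scope and Limitations

Our results concern the lower IoU bound for one predicted box and a fixed ground truth. They do not address upper bounds or non-maximum suppression. Exactness is relative to $P$: a violating point of $P$ need not be reachable by the network, so branching may still be required.

We have not implemented Algorithm 1, and Proposition 1 does not predict running times on trained models. The cubic candidate count is best suited to perturbations with few parameters. For SSD the candidates are zeros of univariate exponential polynomials, which an implementation must enclose by validated numerics. We bound their number and make no claim about bit complexity.

For $d\ge3$, we leave open whether a decoder outside our three families that reaches an open set of boxes can have a skeleton number below $d-1$.

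## 7 Conclusion

Once the offsets of a detector are coupled, the decoder determines where the worst box can lie. Direct regression is certified by edges, which is optimal among all continuous decoders for images. SSD shares this property precisely from the threshold $\sqrt2-1$ upwards, while the YOLO decoders never have it. For SSD at the usual thresholds, the IoU condition can therefore be checked against symbolic bounds with no further loss of precision.

## A Proof of Theorem 1

We construct two boxes and four ground truths such that both boxes meet the threshold for all four, but no continuous path between them does.

After translating and rescaling the axes, the cube $[-\frac12,\frac12]^d$ is an interior point of the image of $\gamma$. Each of our six boxes is a planar rectangle times $C=[-\frac12,\frac12]^{d-2}$, and we specify only the rectangle.

Take $\lambda>1$ close to 1. Let $b_0$ and $b_1$ be centred at the origin, with sides $(\lambda,1/\lambda)$ and $(1/\lambda,\lambda)$. Both lie in the image of $\gamma$. Let $g_1$ and $g_2$ be the centred squares of areas $\tau$ and $1/\tau$. Then $g_1\subset b_i\subset g_2$, so $\mathrm{IoU}(b_i,g_1)=\mathrm{IoU}(b_i,g_2)=\tau$.

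Put $X=1/(2\lambda)$. Since $\lambda+1/\lambda>2$,

$$V:=\Big(X+\frac\lambda2\Big)\Big(X+\frac1{2\lambda}\Big)>\Big(X+\frac12\Big)^2.$$

Let $Z=\sqrt{V/q-1}-X$, and set $g_3=[-X,Z]^2$ and $g_4=-g_3$. As $\lambda\to1$ we have $Z\to\tau^{-1/2}-\frac12>\frac12$, so we may assume $Z>\lambda/2$. Each $b_i$ then meets each of $g_3,g_4$ in volume $V$. Since $V=q(1+|g_3|)$, a box of unit volume has IoU at least $\tau$ with $g_3$ or $g_4$ exactly when the corresponding intersection has volume at least $V$. So $b_0$ and $b_1$ meet the threshold for all four ground truths.

Suppose that $\mathrm{sk}_\gamma(\tau)=0$, and join preimages of $b_0$ and $b_1$ by a segment. Every box decoded from this segment meets the threshold for all four ground truths. By continuity, one such box $b$ has $w_1=w_2$. The inequalities

$$\tau\le\mathrm{IoU}(b,g_1)\le\tau/|b|,\qquad\tau\le\mathrm{IoU}(b,g_2)\le\tau|b|$$

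give $|b|=1$. Equality then holds throughout, which forces $g_1\subseteq b\subseteq g_2$. Hence $b$ is a unit square times $C$.

Let $(c_1,c_2)$ be the centre of this square. By the symmetry between $g_3$ and $g_4$, assume $c_1+c_2\le0$. The first two side lengths of $b\cap g_3$ are positive, and at most $X+\frac12+c_1$ and $X+\frac12+c_2$. By the AM–GM inequality, $|b\cap g_3|\le(X+\frac12)^2<V$, a contradiction. ∎

## B Proof of Theorem 2

We begin with two lemmas and a test box, which are also used in Appendices C and D.

**Lemma 1.** *Let $S$ be an affine subspace of codimension $k$ such that $\{o\in P\cap S:\rho(o)\ge q\}$ is convex. If $\rho\ge q$ on $P^{(k)}$, then $\rho\ge q$ on $P\cap S$.*

*Proof.* If a point of $S$ lies in the relative interior of a face of $P$ of dimension greater than $k$, then it is the midpoint of a non-degenerate segment in $P\cap S$. Hence all vertices of $P\cap S$ belong to $P^{(k)}$, and the claim follows by convexity. ∎

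**Lemma 2.** *Let $\Omega$ be open and let $\rho(o^*)=q$. Suppose that $o^*$ is a strict local minimiser of $\rho$ on an affine subspace of dimension $k\ge1$, but is not a local minimiser in $\Omega$. Then $\mathrm{sk}_\gamma(\tau)\ge k$.*

*Proof.* Take a small $k$-dimensional parallelotope centred at $o^*$ in that subspace. On its $(k-1)$-skeleton we have $\rho>q$, and by compactness this persists under small translations. Some arbitrarily small translation moves the centre to a point with $\rho<q$. ∎

**The test box.** For $r<1$ close enough to 1 that $p:=q/r^d<\frac12$, put

$$w_j=\omega:=\Big(\frac p{1-p}\Big)^{1/d}<1,\qquad c_j=\frac{1+\omega}2-r\omega>0\qquad(1\le j\le d).\tag{3}$$

On each axis, the minimum in (2) is attained only by the piece $\ell_j=\frac{1+w_j}2-c_j$, whose value is $r\omega$. Thus $\rho$ is smooth near this box. At the box, $A/(1+A)=p$ and $\rho=r^dp=q$. Increasing $c_1$ decreases $\rho$, so the test box is not a local minimiser in $\Omega$ for any of our three families.

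**Upper bound.** Suppose $\rho\ge q$ on $P^{(d-1)}$. Let $(c^\circ,w^\circ)\in P$ have volume $A^\circ$, and let

$$S=\{(c,sw^\circ):c\in\mathbb R^d,\ s\in\mathbb R\},$$

which has codimension $d-1$. The part of $S$ on which all pieces are positive is convex, and on it $\rho\ge q$ reads

$$\Big(\prod_jI_j\Big)^{1/d}\ge q^{1/d}\,(1+A^\circ s^d)^{1/d}.\tag{4}$$

The left side is a geometric mean of positive concave functions, so it is concave. The right side is the $d$-norm of an affine function of $s>0$, so it is convex. Hence (4) defines a convex set, and Lemma 1 gives $\rho(c^\circ,w^\circ)\ge q$.

**Lower bound.** From the test box, change $w_j$ by $\delta_j$ and $c_j$ by $\delta_j/2$, where $\sum_j\delta_j=0$. For small $\delta\ne0$, every $I_j$ is unchanged, while $A$ strictly decreases by AM–GM. So $\rho$ strictly increases, and Lemma 2 applies with $k=d-1$. ∎

## C Proof of Theorem 3

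We use the coordinates $o=(c,u)$. Define

$$Q(p)=2p\,\big(d-(d-1)p\big),\qquad q_d=\frac{\tau_d}{1+\tau_d}.$$

The function $Q$ is strictly increasing on $[0,\frac12]$. The equation $Q(\tau/(1+\tau))=1$ is equivalent to $\tau^2+2(d-1)\tau-1=0$, so $Q(q_d)=1$. Since $Q(p)<2dp$ for $p>0$, we also have $q_d>1/(2d)\ge2^{-d}$.

### C.1 Directional Derivatives

Choose one piece $\ell_j$ for each axis, and let $J$ be the set of axes whose chosen piece is partial. Where the chosen pieces are positive, set

$$F=\sum_j\log\ell_j-\log(1+e^U),\qquad U=\sum_ju_j,\qquad p=\frac A{1+A},\qquad r_j=\frac{\ell_j}{w_j}.$$

Dots denote derivatives along a straight line in $(c,u)$, and we write $\alpha_j=\dot\ell_j/\ell_j$. For $j\notin J$, the function $\log\ell_j$ is linear. For $j\in J$, we have $\dot\ell_j=w_j\dot u_j/2\pm\dot c_j$ and $\ddot\ell_j=w_j\dot u_j^2/2$. Therefore

$$\dot F=\sum_j\alpha_j-p\dot U,\qquad\ddot F=\sum_{j\in J}\Big(\frac{\dot u_j^2}{2r_j}-\alpha_j^2\Big)-p(1-p)\dot U^2.\tag{5}$$

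When all the chosen pieces are partial, $(\alpha,\dot u)$ is a system of linear coordinates on the space of directions. We will also use the identity

$$\frac{p^2}d+p(1-p)=\frac{Q(p)}{2d}.\tag{6}$$

### C.2 Minima Above the Threshold

**Lemma 3.** *If $m=\min_P\rho\ge q_d$, then the minimum is attained on $P^{(d-1)}$.*

*Proof.* Let $\Phi$ be a face of least dimension that contains a minimiser $o^*$. Then $o^*$ lies in the relative interior of $\Phi$. Suppose that the direction space $L$ of $\Phi$ has dimension at least $d$.

On each axis choose a piece attaining the minimum in (2) at $o^*$, taking a non-partial piece whenever possible. Since $m>0$, all pieces are positive on $P$. Thus $F\ge\log\rho\ge\log m$ on $P$, with equality at $o^*$. It follows that, at $o^*$,

$$\dot F=0\quad\text{and}\quad\ddot F\ge0\qquad\text{in every direction of }L.\tag{7}$$

*Case 1: $|J|\le d-1$.* Some non-zero direction in $L$ has $\dot u_j=0$ for all $j\in J$. By (5), $F$ is concave along the whole chord of $\Phi$ through $o^*$ in this direction. As $F$ is stationary at $o^*$, we get $\log\rho\le F\le\log m$ on the chord. An endpoint of the chord is then a minimiser in a smaller face, a contradiction.

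*Case 2: $|J|=d$.* By our choice of pieces, every $r_j<1$ at $o^*$. Since $\prod_jr_j=m/p$, we have $m<p<1$.

Requiring $\dot u$ to be a multiple of $(r_1,\dots,r_d)$ imposes $d-1$ linear conditions. So some non-zero direction in $L$ has $\dot u_j=\theta r_j$ for all $j$, with $\theta\in\mathbb R$. If $\theta=0$, then $\alpha\ne0$ and $\ddot F=-\sum_j\alpha_j^2<0$, contradicting (7).

Let $\theta\ne0$ and put $R=\sum_jr_j$. From $\dot F=0$ we obtain $\sum_j\alpha_j=p\theta R$, so $\sum_j\alpha_j^2\ge p^2\theta^2R^2/d$. By AM–GM, $R/d\ge(m/p)^{1/d}$. Equations (5) and (6) now give

$$\ddot F\le\frac{\theta^2R}2\Big(1-\frac RdQ(p)\Big)\le\frac{\theta^2R}2\big(1-H(p)\big),$$

where

$$H(y)=(m/y)^{1/d}Q(y)=2m^{1/d}\big(d\,y^{1-1/d}-(d-1)\,y^{2-1/d}\big).$$

The function $H$ is strictly concave for $y>0$. Since $q_d\le m\le\frac12$, it satisfies $H(m)=Q(m)\ge1$ and $H(1)=2m^{1/d}>1$. Hence $H(p)>1$. This gives $\ddot F<0$, again contradicting (7). ∎

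### C.3 A Linear Contraction that Increases the IoU

**Lemma 4.** *Let $o=(c,u)\ne0$ satisfy $\rho(o)>0$, and let $K\ge1+\max\{0,u_1,\dots,u_d\}$. Put $T_t(c,u)=(t^Kc,\,tu)$. Then $\rho(T_to)>\rho(o)$ for all $0<t<1$.*

*Proof.* We first show that

$$|e^{tu_j}-1|\ge t^K|e^{u_j}-1|.\tag{8}$$

For $u_j\le0$, this follows from the concavity of $t\mapsto1-e^{tu_j}$ and from $t\ge t^K$. For $u_j>0$, the function $\varphi(t)=\log(e^{tu_j}-1)-K\log t$ satisfies

$$t\varphi'(t)=tu_j+\frac{tu_j}{e^{tu_j}-1}-K\le u_j+1-K\le0$$

on $(0,1]$. So $\varphi(t)\ge\varphi(1)$, which is (8).

By (2), a positive overlap can be written as

$$I_j=\min\{1,w_j\}-\varepsilon_j,\qquad\varepsilon_j=\max\{0,\ |c_j|-\tfrac12|w_j-1|\}.$$

The map $T_t$ moves $w_j$ towards 1 without crossing it. By (8), it replaces $\varepsilon_j$ by a number at most $t^K\varepsilon_j$.

- If $w_j\ge1$, then $I_j=1-\varepsilon_j$ and $I_j/w_j=(1-\varepsilon_j)/w_j$.
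- If $w_j\le1$, then $I_j=w_j-\varepsilon_j$ and $I_j/w_j=1-\varepsilon_j/w_j$.

In both cases neither $I_j$ nor $I_j/w_j$ decreases under $T_t$, and at least one of them strictly increases unless $u_j=c_j=0$. The claim follows from

$$\frac1\rho=\frac1{\prod_jI_j}+\frac1{\prod_j(I_j/w_j)}.\qquad∎$$

### C.4 Upper Bounds

Let $q\ge q_d$. Suppose that $\rho\ge q$ on $P^{(d-1)}$ but $\min_P\rho<q$. Choose one $K$ that satisfies the condition of Lemma 4 throughout $P$. The function $m(t)=\min_{o\in P}\rho(T_to)$ is continuous on $[0,1]$, with $m(0)=\frac12>q$ and $m(1)<q$. So $m(t)=q$ for some $t\in(0,1)$.

The map $T_t$ is linear and invertible, so it carries $P^{(d-1)}$ onto the $(d-1)$-skeleton of $T_tP$. By Lemma 4 and $\rho(0)=\frac12$, we have $\rho>q$ on that skeleton. This contradicts Lemma 3 for $T_tP$. Hence $\mathrm{sk}_\gamma(\tau)\le d-1$ for $\tau\ge\tau_d$.

For arbitrary $\tau$, fixing $u$ defines an affine subspace of codimension $d$. On it the set $\{\rho\ge q\}$ is convex, by (4) with $s=1$. Lemma 1 gives $\mathrm{sk}_\gamma(\tau)\le d$.

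### C.5 Lower Bounds

At the test box (3), all the minimising pieces are partial and $r_j=r$. Nearby, $F=\log\rho$. Consider the $d$-dimensional space of directions

$$L=\{(\alpha,\dot u):\ \alpha_j=p\dot U/d\text{ for all }j\}.$$

On $L$ we have $\dot F=0$. By (5), (6) and $\dot U^2\le d\|\dot u\|^2$,

$$\ddot F=\frac{\|\dot u\|^2}{2r}-\frac{Q(p)}{2d}\dot U^2\ \ge\ \frac{\|\dot u\|^2}2\Big(\frac1r-Q(p)\Big).$$

For every $q$, this form is positive definite on the subspace $\dot U=0$ of $L$. Lemma 2 gives $\mathrm{sk}_\gamma(\tau)\ge d-1$.

If $q<q_d$, then $1/r-Q(p)\to1-Q(q)>0$ as $r\to1$. For $r$ close to 1 the form is therefore positive definite on all of $L$, and Lemma 2 gives $\mathrm{sk}_\gamma(\tau)\ge d$. ∎

## D Proof of Theorem 4

**Upper bound.** On a line along which only $o_1$ varies, the set $\{\rho\ge q\}$ is empty or is given by an upper bound on $|c_1|$. It is convex because $c_1$ is monotone in $o_1$. Lemma 1 applies with $k=2d-1$.

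**Lower bound.** Set all size offsets to 0 and all centre offsets to a number $\xi>0$. Choose the ground truth so that the decoded box, once normalised, is the test box (3). The side lengths of this ground truth do not depend on $\xi$. The normalised centres are therefore $c_j=a_j'\sigma(o_j)+\text{const}$, with $a_j'>0$ independent of $\xi$.

The decoder has an invertible derivative, so we may describe a direction in offset space by the velocity $v=(\dot c,\dot u)$ that it induces. Along a straight line in offset space, the accelerations at our point are

$$\ddot c_j=-M_j\dot c_j^2,\qquad M_j=\frac{2\sigma(\xi)-1}{a_j'\,\sigma(\xi)(1-\sigma(\xi))},\qquad\ddot u_j=-\beta\dot u_j^2,$$

where $\beta=0$ for YOLOv2 and $\beta=\frac12$ for YOLOv3. Each $M_j$ tends to infinity with $\xi$.

At the test box, $\partial F/\partial c_j=-1/(r\omega)$ and $\partial F/\partial u_j=\frac1{2r}-p>0$. By the chain rule, the second derivative of $F=\log\rho$ along the line is

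$$B(v)+\sum_j\frac{M_j}{r\omega}\dot c_j^2,\tag{9}$$

where $B(v)$ is the quadratic form $\ddot F$ of (5) minus $\beta(\frac1{2r}-p)\|\dot u\|^2$. Neither $B$ nor the hyperplane $W=\{v:\dot F=0\}$ depends on $\xi$.

If $v\in W$ and $\dot c=0$, then $\dot U=0$ and $\alpha_j=\dot u_j/(2r)$, so

$$B(v)=\Big[\frac1{2r}-\frac1{4r^2}-\beta\Big(\frac1{2r}-p\Big)\Big]\|\dot u\|^2.$$

As $r\to1$, the bracket tends to $\frac14-\beta(\frac12-q)\ge q/2>0$. Fix $r$ so that it is positive.

We finish with the usual argument for Finsler's lemma. The unit vectors of $W$ with $B\le0$ form a compact set on which $\dot c\ne0$, so $\|\dot c\|$ is bounded away from zero there. For large $\xi$, the form (9) is thus positive definite on $W$. Since $\dim W=2d-1$, Lemma 2 completes the proof. ∎

## E Proof of Theorem 5

### E.1 Listing the Edges

We adapt the standard correspondence between zonotopes and hyperplane arrangements. For $s\in\{+,-\}^4$, write $z_0^s+\sum_{k=1}^nx_kz_k^s$ for the affine map whose $i$-th coordinate is $\overline o_i(x)$ if $s_i=+$ and $\underline o_i(x)$ otherwise. On the orthant with sign pattern $s$, the support function of $P$ is

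$$h(y)=\max_{o\in P}\,y\cdot o=y\cdot z_0^s+\sum_{k=1}^n|y\cdot z_k^s|.$$

Consider the four coordinate hyperplanes together with the hyperplanes $y\cdot z_k^s=0$ for $k\ge1$ and $z_k^s\ne0$. This central arrangement of at most $16n+4$ hyperplanes in $\mathbb R^4$ has $O(n^3)$ chambers and walls. It can be constructed in $O(n^3)$ arithmetic operations from its three-dimensional sections $y_1=\pm1$ [4].

On each chamber $h$ is linear, and its gradient is a vertex of $P$. For each wall, list the possibly degenerate segment joining the gradients of the two adjacent chambers. These segments lie in $P$. Every edge of $P$ has a three-dimensional normal cone, on which $h$ is not differentiable. A generic point of this cone lies in the relative interior of a wall, whose two chambers yield the endpoints of the edge. So the segments cover $P^{(1)}$.

### E.2 Minimising on a Segment

We show that some candidate minimises $\rho$ on each segment. Suppose that neither endpoint does.

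If the minimum is positive, choose the pieces attaining (2) at a minimiser. The function $f=\ell_1\ell_2/(1+A)$ satisfies $f\ge\rho$ on the segment, with equality at that minimiser. The minimiser is therefore a stationary point of $f$. The function $f$ is not constant, since otherwise the endpoints would minimise $\rho$.

If the minimum is zero, some piece $\ell_j$ is positive at both endpoints and non-positive somewhere between them. Pair it with the piece 1 of the other axis. The non-constant function $\ell_j/(1+A)$ then has an interior minimiser at which $\ell_j\le0$. This is a candidate with $\rho=0$.

It follows that

$$\min_P\mathrm{IoU}\ \le\ \mu\ \le\ \min_{P^{(1)}}\mathrm{IoU}.$$

Applying Theorem 2 or Theorem 3 at the threshold $\mu$ gives $\min_P\mathrm{IoU}=\mu$ in the stated ranges. The case $\mu=0$ is immediate, and for $\mu=1$ we let the threshold tend to 1. If $\mu<\tau$, then a candidate is a point of $P$ that violates the threshold. This proves the claims of exactness.

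### E.3 Counting the Candidates

Parameterise a segment affinely by $\theta$, and let $N=\ell_1\ell_2$. The stationary points of $N/(1+A)$ are the zeros of $D=N'(1+A)-NA'$. If the function is not constant, then $D$ is not identically zero.

For an affine decoder, $N$ and $A$ have degree at most two, and the cubic terms of $D$ cancel. This leaves at most $2+16\cdot2=34$ candidates.

For an exponential decoder, each $w_j$ is the exponential of an affine function of $\theta$, and

$$N=N_0+N_1w_1+N_2w_2+N_3A$$

for polynomials $N_0,\dots,N_3$ of degrees at most $2,1,1,0$. The terms in $A^2$ cancel in $D$. Thus $D$ is a combination of $1,\ w_1,\ w_2,\ A,\ w_1A,\ w_2A$, with polynomial coefficients of degrees at most $1,1,1,2,1,1$.

A sum $\sum_iP_i(\theta)e^{\lambda_i\theta}$ with distinct real $\lambda_i$ and non-zero real polynomials $P_i$ has at most $\sum_i(\deg P_i+1)-1$ real zeros [9]. Merging equal exponents only lowers this bound. Hence $D$ has at most 12 zeros, and there are at most $2+16\cdot12=194$ candidates. ∎
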